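# LIMITS OF EXACT RECOVERY UNDER SECOND ORDER STOCHASTIC DOMINANCE CONSTRAINTS WITH I.I.D. STABLE RETURNS AND AN EQUALLY WEIGHTED BENCHMARK

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaňková and Omelchenko studied empirical estimates in programs with second order stochastic dominance constraints. Their model case is a portfolio of independent stable assets compared with the equally weighted benchmark. If the $s$ returns are i.i.d. with a density and a finite mean, the benchmark is the only feasible portfolio. We ask how likely a sample of size $N$ is to reproduce this constraint set exactly.

For stable returns with index $\nu\in(1,2)$ and skewness $\beta<1$, the probability is $\exp(-s^{1+o(1)})$ as $s\to\infty$, uniformly over all $N\ge2s$. Thus no amount of data suffices. For $\beta=1$, recovery sets in at $\log N=\nu s+O(\sqrt s)$, earlier than for normal returns, and the transition has a Gaussian profile. For fixed $s$ and a finite moment of order $r>2$, recovery fails with probability $o(N^{1/r-1/2}\log^{s-2}N)$, and the exponent cannot be improved.

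*Key words and phrases.* Stochastic dominance constraints; empirical estimates; stable distributions; convex hulls of random walks.

## 1. Introduction

Let $\xi=(\xi_1,\dots,\xi_s)$, $s\ge2$, be a random vector of returns with distribution function $F$. Let $X$ be the unit simplex in $\mathbb R^s$, $\bar x=(1/s,\dots,1/s)$ and $Y=\langle\bar x,\xi\rangle$. The portfolio problem of [10, Section 4.2] is to maximize $\mathsf E_F\langle x,\xi\rangle$ over

$$X_F=\{x\in X:\ \mathsf E_F(u-\langle x,\xi\rangle)^+\le\mathsf E_F(u-Y)^+\ \text{ for all }u\in\mathbb R\}.\tag{1}$$

In practice, $F$ is replaced by the empirical distribution function $F^N$ of $N$ independent observations.

Kaňková and Omelchenko [10, Theorem 5] state that a finite moment of order $r>2$ gives the empirical optimal value the rate $N^{-\gamma}$ for every $\gamma<1/2-1/r$. They also warn, on numerical evidence, that stable returns cause serious difficulties. Their theorem assumes that the inequalities in (1) can be met with a fixed positive slack. This is impossible on the whole line, since both sides vanish as $u\to-\infty$, so we do not use that theorem.

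The strongest conceivable improvement of a convergence rate is *exact recovery*. We study it through

$$p(N,s)=P\{X_{F^N}\neq X_F\}.$$

For i.i.d. returns with a density and a finite mean, $X_F=\{\bar x\}$, and $p(N,s)$ is also the probability that the true optimal portfolio is not empirically optimal. In this setting we prove the following.

1. For fixed $s$, the number $1/2-1/r$ is the sharp exponent of $p(N,s)$ under a finite moment of order $r>2$. For power tails we find the exact order of $p(N,s)$ (Theorem 1).
2. For stable returns $S_\nu(\sigma,\beta,\mu)$ with $1<\nu<2$ and $\beta<1$, all large $s$ and **all** $N\ge2s$,
$$\exp(-Cs\log s)\le1-p(N,s)\le\exp(-cs/\log^2s)$$
(Theorem 2).
3. For $1<\nu<2$ and $\beta=1$, the probability $p(N,s)$ passes from one to zero at $\log N=\nu s+O(\sqrt s)$ (Theorem 3).

These statements concern whether an error occurs, not its size. Earlier work on sampled dominance constraints, such as [5], [7] and [11], deals with the size of the error.

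Our starting point is the ranking argument behind Post's efficiency test [14]. It leads to the question whether a random walk stays in some half-space. That question was studied by Eldan [6], Tikhomirov and Youssef [16], and Vysotsky and Zaporozhets [17]. Kabluchko, Vysotsky and Zaporozhets [9] solved it for symmetrically exchangeable steps, which settles the case of normal returns. The recent papers [3] and [8] remove the symmetry or the general position assumption for i.i.d. steps. These results do not cover heavy-tailed returns: ranking the observations produces non-Gaussian, non-exchangeable steps, whose lengths differ by powers of $N$. Propositions 5 and 6 below treat such walks.

Section 2 contains the reduction and the auxiliary assertions. Section 3 deals with a fixed number of assets, and Section 4 with returns of infinite variance. Section 5 concludes.

## 2. Definitions and Auxiliary Assertions

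We write $|\cdot|$ for the Euclidean norm and $\Phi$ for the standard normal distribution function. The relation $f\asymp g$ means that $f/g$ lies between two positive constants, and "w.h.p." means "with probability tending to one". We use the following assumptions, in which $t\to\infty$.

- **A.1** $\xi$ has a density, and its components are exchangeable and integrable.
- **A.2** The components of $\xi$ are i.i.d., with a density and a finite mean. Their law does not depend on $s$.
- **A.3** $P\{\xi_1<-t\}\asymp t^{-\nu}$ and $P\{\xi_1>t\}=O(t^{-\nu})$.
- **A.4** $P\{\xi_1>t\}\asymp t^{-\nu}$. Moreover, either $P\{\xi_1<-t\}\asymp t^{-\nu'}$ with $\nu'>\nu$, or $P\{\xi_1<-t\}=O(\exp(-t^c))$ for some $c>0$. In the latter case we set $\nu'=\infty$.

A nondegenerate stable law with $1<\nu<2$ satisfies A.3 if $\beta<1$, and A.4 with $\nu'=\infty$ if $\beta=1$ [15, Section 1.2].

An *isotropic walk* in $\mathbb R^d$ is a sequence $S_k=\eta_1+\dots+\eta_k$, $k\le N$, with independent centred steps such that $|\eta_j|=\ell_j>0$ is deterministic and $\operatorname{Cov}\eta_j=\ell_j^2I/d$. We put

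$$V_k=\ell_1^2+\dots+\ell_k^2,\qquad \mathcal E=\{\text{there is }h\ne0\text{ with }\langle h,S_k\rangle\ge0\text{ for all }k\le N\}.$$

We call the observations *rows* and number them $\xi^1,\dots,\xi^N$ by increasing sum of entries. The *sample walk* has as its steps the orthogonal projections of these rows on $H=\{h:\sum_ih_i=0\}$. Its dimension is $d=s-1$.

**Lemma 1.** *Let A.1 be fulfilled. Then*

1. *$X_F=\{\bar x\}$;*
2. *almost surely, $X_{F^N}\ne X_F$ if and only if $\mathcal E$ occurs for the sample walk;*
3. *given the unordered entries of every row, the sample walk is isotropic.*

*Proof.* By exchangeability, $\mathsf E[\langle x,\xi\rangle\mid Y]=Y$. Jensen's inequality therefore gives the reverse of the inequalities in (1). So for $x\in X_F$, the variables $\langle x,\xi\rangle$ and $Y$ have the same law. Strict convexity of $\sqrt{1+t^2}$ now forces $\langle x,\xi\rangle=Y$ almost surely, whence $x=\bar x$.

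A portfolio $x$ lies in $X_{F^N}$ exactly when, for every $k$, the sum of its $k$ smallest returns is at least that of $\bar x$ (see, e.g., [12]). This implies $\langle x-\bar x,S_k\rangle\ge0$ for all $k$. Conversely, let $h$ be as in $\mathcal E$. The row sums are almost surely distinct, so for small $t>0$ the portfolio $\bar x+th$ ranks the rows as $\bar x$ does. Hence it lies in $X_{F^N}$.

Finally, the unordered entries determine the ranking. Given them, the rows are independent uniform permutations of fixed vectors. Each projection has a fixed length and mean zero. Its covariance is invariant under permutations, so it is a multiple of the identity on $H$. □

**Remark.** Almost surely, any $d$ or fewer of the $S_k$ are linearly independent. Hence $\mathcal E$ coincides almost surely with $\{0\notin\operatorname{conv}(S_1,\dots,S_N)\}$, and on $\mathcal E$ we can make all $\langle h,S_k\rangle$ positive. Then $\bar x+th$ has a larger empirical mean than $\bar x$. This justifies the second interpretation of $p(N,s)$ given in the introduction.

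We record three elementary bounds. If $z\in\mathbb R^m$ and $\ell$ is the length of its projection on the zero-sum hyperplane, then

$$|z_i-z_{i'}|/\sqrt2\le\ell\le|z|\le\|z\|_1.\tag{2}$$

Consequently, if $z$ consists of $m$ independent copies of $\xi_1$, then

$$P\{\ell\le x\}\le\chi(x)^{m-1},\qquad\chi(x):=\sup_uP\{|\xi_1-u|\le2x\}.\tag{3}$$

Here $\chi(x)\to0$ as $x\to0$, and we fix $x_0>0$ with $\chi(x_0)\le1/2$. If $P\{|\xi_1|>t\}=O(t^{-\nu})$ with $\nu<2$, then truncation at $t$ and Markov's inequality give

$$P\{|z|>t\}\le Cmt^{-\nu}.\tag{4}$$

The next lemma builds a separating direction from normalized increments, an idea used for Brownian motion in [6].

**Lemma 2.** *For an isotropic walk, let $L$ be the number of intervals $[2^i,2^{i+1})$, $i\in\mathbb Z$, that contain some $V_k$. Put $h^*=\sum_jV_j^{-1/2}\eta_j$, and let $\zeta$ be an independent standard normal vector. Then, with an absolute constant $C$,*

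$$\mathsf E|h^*|^2\le2L,\qquad P\Big\{\min_k\frac{\langle h^*,S_k\rangle}{\sqrt{V_k}}<\frac12\Big\}\le\frac{CL^2}d,\qquad\mathsf E\max_k\frac{\langle\zeta,S_k\rangle^2}{V_k}\le CL.$$

*In particular, $P(\mathcal E)\ge1-CL^2/d$.*

*Proof.* Each dyadic interval contributes at most 2 to $\mathsf E|h^*|^2=\sum_j\ell_j^2/V_j$. Next,

$$\langle h^*,S_k\rangle=\sum_{j\le k}\frac{\ell_j^2}{\sqrt{V_j}}+\sum_{j\le k}\Big\langle\sum_{i<j}\frac{\eta_i}{\sqrt{V_i}},\eta_j\Big\rangle+\sum_{j\le k}\Big\langle\sum_{i>j}\frac{\eta_i}{\sqrt{V_i}},\eta_j\Big\rangle.$$

The first sum is at least $\sqrt{V_k}$. Denote the rest by $R_k$. The terms of the second sum are martingale differences, and those of the third are reverse martingale differences. Each has variance at most $2L\ell_j^2/d$. Doob's inequality gives $\mathsf E\max_{k\le m}R_k^2\le CLV_m/d$ for every $m$. Summing over the dyadic intervals, we get $\mathsf E\max_kR_k^2/V_k\le CL^2/d$, and Markov's inequality gives the second bound. The third follows in the same way, because $\langle\zeta,S_k\rangle$ is a martingale with variance $V_k$. □

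We shall also need four published results.

**Proposition 1** ([9, Theorems 1.1 and 5.2]). *Let the steps of a walk in $\mathbb R^d$ be i.i.d. and symmetric, and let their law give no mass to affine hyperplanes. If $N\to\infty$ and $d=\frac12\log N+(x+o(1))(\frac12\log N)^{1/2}$, then $P(\mathcal E)=P\{0\notin\operatorname{conv}(S_1,\dots,S_N)\}\to\Phi(x)$.*

For i.i.d. normal returns the projections are independent of the row sums. Proposition 1 then shows that recovery sets in at $\log N=2s+O(\sqrt s)$.

**Proposition 2** ([1, Sections 2 and 5]). *For a closed convex cone $\mathcal K\subset\mathbb R^d$, let $J(\mathcal K)\in\{0,\dots,d\}$ be distributed according to its conic intrinsic volumes. Then $d-\mathsf EJ(\mathcal K)=\mathsf E\operatorname{dist}(\zeta,\mathcal K)^2$ for standard normal $\zeta$. If $O$ is a uniform random orthogonal matrix and $J(\mathcal K_1)$, $J(\mathcal K_2)$ are independent, then*

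$$P\{J(\mathcal K_1)+J(\mathcal K_2)>d\}\le P\{\mathcal K_1\cap O\mathcal K_2\ne\{0\}\}\le P\{J(\mathcal K_1)+J(\mathcal K_2)\ge d\}.$$

This combines the kinematic formula with the interlacing inequalities.

**Proposition 3** ([2]). *A convex set $\mathcal K\subset\mathbb R^d$ has Gaussian surface area at most $4d^{1/4}$. Hence $P\{\operatorname{dist}(\zeta,\partial\mathcal K)\le x\}\le8d^{1/4}x$.*

**Proposition 4** (Yurinskii's coupling; [13, Chapter 10]). *Let $\eta_j$ be independent centred vectors in $\mathbb R^d$, let $\delta>0$, and let $b=d\delta^{-3}\sum_j\mathsf E|\eta_j|^3<\infty$. On an enlarged probability space there is a centred normal vector $T$ with the covariance of $\sum_j\eta_j$ such that $P\{|\sum_j\eta_j-T|>3\delta\}\le Cb(1+|\log b|)$, where $C$ is absolute.*

## 3. Empirical Estimates for a Fixed Number of Assets

In this section, constants may depend on the dimension.

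### 3.1. Walks in Cones

We use superharmonic functions, as is customary for walks in cones (see, e.g., [4]). What we need is uniformity as the cone approaches a half-space.

**Lemma 3.** *Let $\eta_j\in\mathbb R^d$ be independent and centred, with $|\eta_j|\le M$ and with covariances that are multiples of $I$. Put $V_k=\sum_{j\le k}\mathsf E|\eta_j|^2$ and $R=\sqrt{V_N}/M$. Let $|\theta|\le\theta_0:=1/(16(d+1))$, with $\theta=0$ if $d=1$. Then for every unit vector $h$,*

$$P\{\langle h,S_k\rangle\ge\theta|S_k|\text{ for all }k\le N\}\le CR^{-q},\qquad q=\begin{cases}1+\theta/12,&\theta\ge0,\\1+8(d+1)\theta,&\theta<0,\end{cases}$$

*where $C$ depends only on $d$.*

*Proof.* Take $M=1$. Let $\Gamma=\{z:\langle h,z\rangle\ge\theta|z|\}$, $t=\langle h,z\rangle/|z|$ and $f(z)=|z|^q\psi(t)$, where

$$\psi(t)=t-\theta/2\quad(\theta\ge0),\qquad\psi(t)=t+2|\theta|(1-dt^2)\quad(\theta<0).$$

In both cases $\psi\ge|t|/2$ on $\Gamma$. With $\delta=q-1$,

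$$|z|^{2-q}\Delta f=(1-t^2)\psi''-(d-1)t\psi'+(d-1)\psi+\delta(d+\delta)\psi.$$

The first three terms add up to $-(d-1)\theta/2$ if $\theta\ge0$, and to $2|\theta|(d+1)(dt^2-1)$ if $\theta<0$. On $\Gamma$, the last term is at most $(d+1)\theta/12$ in the first case and at most $-2|\theta|(d+1)dt^2$ in the second. Thus $\Delta f\le-|\theta||z|^{q-2}/4$ on $\Gamma$.

Since $f$ is homogeneous, and linear when $\theta=0$, its third derivatives are bounded by $C|\theta||z|^{q-3}$. By Taylor's formula there is $K\ge6$, depending only on $d$, such that

$$\mathsf Ef(z+\eta_j)\le f(z)\qquad\text{for }z\in\Gamma,\ |z|\ge K/3.\tag{5}$$

We may assume $R>K$. Put $z_k=Kh+S_k$, and let $\tau$ be the first $k$ for which $S_k\notin\Gamma$, or $|z_k|\ge R$, or $k=N$. If $S_k\in\Gamma$, then $\langle h,z_k\rangle-\theta|z_k|\ge K/2$. Hence $|z_k|\ge K/3$ and $z_k,z_{k+1}\in\Gamma$. By (5), $\mathsf Ef(z_\tau)\le f(Kh)\le C$.

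The sequence $|z_k|^2+V_k-2d\langle h,z_k\rangle^2$ is a martingale with a negative initial value. Also $\langle h,z\rangle^2\le2f(z)|z|^{2-q}$ on $\Gamma$, and $|z_\tau|\le2R$. Therefore

$$\mathsf E(|z_\tau|^2+V_\tau)\le2d\,\mathsf E\langle h,z_\tau\rangle^2\le CR^{2-q}.$$

On the event in the lemma, $|z_\tau|^2+V_\tau\ge R^2$, and Markov's inequality completes the proof. □

**Proposition 5.** *For an isotropic walk, let $M=\max_j\ell_j$, $R=\sqrt{V_N}/M$ and $\omega(R)=R^{-1}(1+\log R)^{d-1}$. Then $P(\mathcal E)\le C\omega(R)$. If $\ell_1=M$, then also $P(\mathcal E)\ge c\,\omega(R)$. The constants depend only on $d$.*

*Proof.* For $d=1$ the upper bound is Lemma 3. For $d\ge2$, take $\theta=-\theta_0/(1+\log R)$ and a $|\theta|$-net of the unit sphere with at most $C|\theta|^{1-d}$ points. On $\mathcal E$, the event of Lemma 3 occurs for some point of the net. Since $R^{-q}\le2/R$, the upper bound follows.

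Now let $\ell_1=M=1$. Fix a unit vector $h$, put $y_k=\langle h,S_k\rangle$, and let $\tau$ be the first $k$ with $y_k<0$. By optional stopping,

$$\mathsf E[y_N;\tau>N]=\mathsf E[-y_\tau;\tau\le N]\ge\tfrac12\mathsf E|y_1|\ge\frac1{2d}.$$

Lemma 3 gives $P\{\tau\ge j\}\le C/\sqrt{V_j}$, because $V_1=1$ and $V_j\le2V_{j-1}$ for $j\ge2$. Hence

$$\mathsf Ey_{\tau\wedge N}^2=\frac1d\sum_j\ell_j^2P\{\tau\ge j\}\le CR.$$

By the Cauchy–Schwarz inequality, $P\{\tau>N\}\ge c/R$. This settles $d=1$.

For $d\ge2$, let $Z$ be the normalized spherical measure of the set of $h$ with all $\langle h,S_k\rangle\ge0$. Then $\mathsf EZ\ge c/R$. If two vectors at angle $\alpha$ both belong to this set, the projection of the walk on their plane stays in a cone of the type in Lemma 3, with $\theta=\sin(\alpha/2)$. Decreasing $\theta$ if necessary, we bound the probability of this by $CR^{-1-c\alpha}$. Thus

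$$\mathsf EZ^2\le C\int_0^\pi R^{-1-c\alpha}\alpha^{d-2}\,\mathrm d\alpha\le CR^{-1}(1+\log R)^{1-d},$$

and $P(\mathcal E)\ge(\mathsf EZ)^2/\mathsf EZ^2\ge c\,\omega(R)$. □

### 3.2. The Probability of Failure

**Theorem 1.** *Let $s\ge2$ be fixed and $N\to\infty$.*

1. *If A.1 holds and $\mathsf E|\xi_1|^r<\infty$ for some $r>2$, then $p(N,s)=o(N^{1/r-1/2}\log^{s-2}N)$.*
2. *If A.2 and A.3 hold with $\nu>2$, then $p(N,s)\asymp N^{1/\nu-1/2}\log^{s-2}N$.*
3. *If A.2 and A.3 hold with $1<\nu<2$, then $\liminf_Np(N,s)>0$.*

*Proof.* By Lemma 1, we may apply Proposition 5 conditionally. We have $R\le\sqrt N$, and $V_N\ge cN$ outside an event of exponentially small probability. Hence

$$p(N,s)\le CN^{-1/2}(\log N)^{s-2}\,\mathsf EM+e^{-cN}.$$

In case 1, $\mathsf EM=o(N^{1/r})$. In case 2, $\mathsf EM=O(N^{1/\nu})$. This proves the upper bounds.

For the lower bounds put $a=N^{1/\nu}$. Consider the event that one row has $\xi_1<-4a$ and $\sum_{i\ge2}|\xi_i|\le a$, while all other rows have $\|\xi\|_1\le a$. Its probability is at least $N\cdot cN^{-1}(1-C/N)^{N-1}$, which stays bounded away from zero. On this event the exceptional row comes first, and (2) gives $\ell_1=M\ge a$.

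Moreover, $V_N=O_P(N)$ in case 2, and $V_N=O_P(a^2)$ in case 3 by (4). So with probability bounded away from zero, we have $\ell_1=M$ together with $R\le CN^{1/2-1/\nu}$ or $R\le C$, respectively. Proposition 5 completes the proof. □

Taking $\nu$ slightly larger than $r$ in assertion 2 shows that the exponent in assertion 1 is optimal.

## 4. Analysis of Returns with Infinite Variance

From now on, constants do not depend on $s$ or $N$.

### 4.1. Heavy Losses

**Theorem 2.** *Let A.2 and A.3 be fulfilled with $1<\nu<2$; for example, let the returns be i.i.d. stable with this index and $\beta<1$. There are $c,C,s_0>0$, depending only on the law of $\xi_1$, such that for all $s\ge s_0$ and $N\ge2s$,*

$$\exp(-Cs\log s)\le P\{X_{F^N}=X_F\}\le\exp(-cs/\log^2s).\tag{6}$$

*The upper bound holds for every $N\ge1$.*

*Proof. Upper bound.* Form $G=\lfloor s/m\rfloor$ disjoint groups of $m=\lceil K\log^2s\rceil$ assets, with $K$ chosen below. Each group has its own walk, obtained by projecting the ranked rows on the zero-sum vectors supported in that group. If $\mathcal E$ occurs for one of these walks, it occurs for the sample walk. Given the unordered entries of every group in every row, and the ungrouped entries, the $G$ walks are independent and isotropic.

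Call a group *good* if its walk has $L\le C_0\log s$, with $L$ as in Lemma 2. We claim that, for an absolute constant $C_0$ and large $s$, at least half of the groups are good outside an event of probability $Ce^{-cG}$. For $K$ large, Lemma 2 gives each good group conditional probability at least $1/2$ of $\mathcal E$. The recovery probability is then at most $Ce^{-cG}+2^{-G/2}$, as required. It remains to prove the claim. Below, $o(1)$ refers to $s\to\infty$ and is uniform in $N$.

First let $N\le s^{30}$. By (3) and (4), with probability $1-o(1)$ all steps of a given group have length at least $x_0$, and $\sqrt{V_N}\le s^{32}$. These events imply goodness. They do not involve the ranking, so they are independent across groups. Chernoff's bound gives the claim.

Now let $N>s^{30}$ and $a=N^{1/\nu}$, so that $a>s^{15}$. Call an entry *large* if its absolute value exceeds $a/s^3$. This has probability $\pi\le Cs^6/N$. Call a row *marked* if it has a large entry. By Chernoff's bound, there are at most $s^8$ marked rows outside an event of probability $e^{-s}$. Consider three properties of a group.

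- (a) It contains an entry below $-a/s$, and its walk has $\sqrt{V_N}\le as$.
- (b) In the marked rows, its non-large entries have absolute value at most $s^{10}$. Every marked row without a large entry in this group gives a step of length at least $x_0$.
- (c) None of its large entries shares a row with another large entry.

By A.3 and (4), property (a) holds with probability $1-o(1)$, independently across groups.

For (b), condition on the positions of the large entries, with at most $s^8$ marked rows. The other entries are then independent and have a truncated law. By the argument for (3), property (b) fails with probability at most $Cs^{9-10\nu}+s^8(2/3)^{m-1}=o(1)$, independently across groups.

For (c), let $Z$ count the large entries that share a row with another one. Then

$$\mathsf Ee^Z\le\Big(1+\sum_{k\ge2}(es\pi)^k\Big)^N\le\exp(Cs^{14}/N)\le2,$$

and (c) fails for at most $Z$ groups. Thus, outside an event of probability $Ce^{-cG}$, there are at most $s^8$ marked rows and at least half of the groups have all three properties.

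Take such a group. The row containing its entry below $-a/s$ has sum less than $-a/s^2$, so it precedes every unmarked row. By (b), (c) and (2), the step in a marked row has length in $[x_0,s^{11}]$ if the group has no large entry there. Otherwise it has length at least $a/s^4$. Consequently,

$$\sqrt{V_k}\in[x_0,s^{15}]\cup[a/s^4,as]\qquad\text{for all }k.$$

The group is therefore good, however large $a$ is. This proves the claim.

*Lower bound.* Put $u=s^3N^{1/\nu}$. By A.3, $P\{u<-\xi_1\le K'u\}\ge cu^{-\nu}$ for a constant $K'$. Splitting this range into $O(s)$ parts, we find $t\ge u$ with

$$P\{t\le-\xi_1\le t+t/(10s)\}\ge cs^{-7}/N.$$

Call a row *special of type $i$* if it equals $-t(e_i+v)$, where $e_i$ is the $i$th unit vector and $\|v\|_1\le1/(5s)$. By Markov's inequality for the other entries, a row is special with probability at least $cs^{-7}/N$. Call a row *ordinary* if $\|\xi\|_1\le t/2$. This fails with probability at most $Cs(t/2s)^{-\nu}\le1/(2N)$. Hence the probability that $2s$ rows are special and all others are ordinary is at least

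$$\frac12\binom N{2s}\Big(\frac c{s^7N}\Big)^{2s}\ge s^{-Cs}.$$

On this event the special rows come first. By symmetry their types are independent and uniform. With conditional probability $s^{-2s}$ they are, in order, $1,2,\dots,s,s,\dots,2,1$.

Suppose that this happens, and that $h\in H$ satisfies $\langle h,S_k\rangle\ge0$ for all $k$. The first $s$ inequalities give $h_1+\dots+h_k\le\frac25\|h\|_\infty$ for $k\le s$. Since $\sum_ih_i=0$, the next $s$ give $h_1+\dots+h_k\ge-\frac25\|h\|_\infty$. Thus $\|h\|_\infty\le\frac45\|h\|_\infty$, so $h=0$ and $X_{F^N}=X_F$. □

### 4.2. Heavy Gains

If the gains have the heavier tail, the longest steps come last, and the behaviour is quite different. Put $\Psi(\Lambda,d)=\Phi((d-\Lambda)/\sqrt\Lambda)$. We call a quantity *negligible* if it tends to zero faster than every power of $1/\Lambda$.

**Proposition 6.** *Consider a sequence of isotropic walks and of numbers $0<A<B\le V_N$ such that $\Lambda=\frac12\log(B/A)\to\infty$ and $d\le\Lambda^3$. Suppose that, for a negligible $\kappa$,*

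$$\ell_k^2\le\kappa\max(A,V_{k-1})\qquad\text{whenever }V_{k-1}\le B.\tag{7}$$

*Then $P(\mathcal E)\le\Psi(\Lambda,d)+o(1)$. If, moreover,*

$$\log(A/V_1)+\log(V_N/B)=O(\Lambda^{1/10}),\tag{8}$$

*then $P(\mathcal E)=\Psi(\Lambda,d)+o(1)$.*

*Proof.* Put $\varepsilon=\Lambda^{-4}$. For a compact set $\mathcal Z$, define its margin by

$$\operatorname{mar}\mathcal Z=\max_{|h|=1}\min_{z\in\mathcal Z}\langle h,z\rangle.$$

The margin is 1-Lipschitz in the Hausdorff distance. Its absolute value is the distance from $0$ to the boundary of $\operatorname{conv}\mathcal Z$.

*Step 1: the Brownian margin is rarely small.* Let $W$ be a Brownian motion in $\mathbb R^d$, normalized by $\mathsf E|W_t|^2=t$. Put

$$\mathcal W=\{W_t/\sqrt t:A\le t\le B\},\qquad Q(\Lambda,d)=P\{\operatorname{mar}\mathcal W\ge0\}.$$

The function $Q$ is nonincreasing in $\Lambda$ and nondecreasing in $d$.

The function $\phi(t)=\min(t/\sqrt A,\sqrt t)$ has $\int_0^B\phi'^2=1+\Lambda/2$. Hence $W=\phi Z+\widetilde W$, where $Z$ is centred normal with covariance $I/(d(1+\Lambda/2))$ and is independent of $\widetilde W$. So $\mathcal W$ is the translate by $Z$ of an independent set. Proposition 3 yields

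$$P\{|\operatorname{mar}\mathcal W|\le x\}\le Cd^{3/4}\Lambda^{1/2}x\le C\Lambda^3x.\tag{9}$$

*Step 2: coupling.* Put $\rho=\varepsilon^5$ and $u_i=A(1+\rho)^i$, for those $i\ge0$ with $(1+\rho)u_i\le B$. There are $O(\Lambda/\rho)$ such indices. Let $k_i$ be the first $k$ with $V_k\ge u_i$, and put $t_i=V_{k_i}$. By (7), the steps up to $k_i$ have $\ell_k^2\le\kappa u_i$, so $t_i\le(1+\kappa)u_i$.

Apply Proposition 4 independently to the blocks of steps ending at $k_0,k_1,\dots$, with $\delta=\kappa^{1/12}\sqrt{u_i}$. Then $b\le2d\kappa^{1/4}$ is negligible. Joining the normal vectors by Brownian bridges, we obtain $W$ such that w.h.p. $\max_i|S_{k_i}-W_{t_i}|/\sqrt{t_i}$ is negligible.

Every $t\in[A,B]$ is within $3\rho t_i$ of some $t_i$. A sum of steps satisfies $\mathsf E|\sum\eta_j|^4\le3(\sum\ell_j^2)^2$. By Doob's inequality,

$$P\Big\{\max_{k:\,|V_k-t_i|\le3\rho t_i}|S_k-S_{k_i}|>\varepsilon\sqrt{t_i}/5\Big\}\le C\rho^2/\varepsilon^4.$$

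The same bound holds for $W$, and $P\{|W_{t_i}|>\sqrt{t_i/\rho}\}\le3\rho^2$. These probabilities sum to $O(\Lambda\varepsilon)=o(1)$. Therefore w.h.p. both $\mathcal W$ and $\{S_k/\sqrt{V_k}:A\le V_k\le B\}$ are within Hausdorff distance $\varepsilon/2$ of $\{W_{t_i}/\sqrt{t_i}\}$, and so within $\varepsilon$ of each other. By (9),

$$P(\mathcal E)\le Q(\Lambda,d)+o(1).\tag{10}$$

*Step 3: the two ends of the walk cost few dimensions.* Assume (8) and $d\ge\Lambda/2$. Let $m$ and $n$ be the first indices with $V_m\ge A$ and $V_n\ge B$. Put $w=\varepsilon^{-2}\sqrt{V_m/B}$. Let $S'$ be the isotropic walk with steps $\eta_1,\dots,\eta_m,w\eta_{n+1},\dots,w\eta_N$, and let $V'_k$ be its variances. By (7) and (8), it has $L=O(\Lambda^{1/10})$. Define

$$\mathcal K_1=\{x:\langle x,S'_k\rangle\ge\varepsilon|x|\sqrt{V'_k}\ \text{ for all }k\}.$$

Take $h^*$ and $\zeta$ from Lemma 2 for $S'$, and put $\Xi=\max_k|\langle\zeta,S'_k\rangle|/\sqrt{V'_k}$. W.h.p. $\varepsilon|h^*|\le1/4$ and $\langle h^*,S'_k\rangle\ge\sqrt{V'_k}/2$ for all $k$. In that case $\zeta+4(\Xi+\varepsilon|\zeta|)h^*\in\mathcal K_1$ for every $\zeta$. Hence

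$$\mathsf E_\zeta\operatorname{dist}(\zeta,\mathcal K_1)^2\le32|h^*|^2(\mathsf E_\zeta\Xi^2+1)=O_P(\Lambda^{1/5}).$$

Put $j=\lceil\Lambda^{1/3}\rceil$. By Proposition 2 and Markov's inequality, $J(\mathcal K_1)\ge d-j$ w.h.p.

The middle walk $T_k=S_k-S_m$, $m<k\le n$, is independent of $S'$ and has variances $U_k=V_k-V_m$. It satisfies (7) with $A'=\varepsilon^3V_m$, $B'=U_n$ and $\kappa'=2\kappa\varepsilon^{-3}$. For large $\Lambda$,

$$\Lambda\le\tfrac12\log(B'/A')\le\Lambda+7\log\Lambda.$$

Couple it as in Step 2 with a Brownian set $\mathcal W'$, independently of $S'$, and put

$$\mathcal K_2=\{x:\langle x,z\rangle\ge2\varepsilon|x|\ \text{ for all }z\in\mathcal W'\}.$$

The law of $\mathcal K_2$ is orthogonally invariant. Let $H'$ be a fixed subspace of dimension $d-j-1$. We apply Proposition 2 twice, and then apply (9) to the projection of $\mathcal W'$ on $H'$:

$$\begin{aligned}P\{\mathcal K_1\cap\mathcal K_2\ne\{0\}\}&\ge P\{J(\mathcal K_2)\ge j+1\}-o(1)\\&\ge P\{\mathcal K_2\cap H'\ne\{0\}\}-o(1)\\&\ge Q(\Lambda+7\log\Lambda,\,d-j-1)-o(1).\end{aligned}$$

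By Kolmogorov's inequality, w.h.p. $|S_m|\le\sqrt{V_m}/\varepsilon$, and $|T_k|\le\varepsilon\sqrt{V_m}$ whenever $U_k<A'$. Suppose that these bounds hold and that the coupling succeeds. Let $h\in\mathcal K_1\cap\mathcal K_2$ be a unit vector.

- For $k\le m$ we have $\langle h,S_k\rangle\ge\varepsilon\sqrt{V_k}$.
- For $m<k\le n$, the product $\langle h,T_k\rangle$ is at least $-\varepsilon\sqrt{V_m}$ if $U_k<A'$, and at least $\varepsilon\sqrt{U_k}$ otherwise. So $\langle h,S_k\rangle\ge0$, and $\langle h,S_n\rangle\ge\varepsilon\sqrt B$.
- For $k>n$ we have $\langle h,S_k-S_n\rangle\ge-|S_m|/w\ge-\varepsilon\sqrt B$.

Thus $\mathcal E$ occurs, and

$$P(\mathcal E)\ge Q(\Lambda+7\log\Lambda,\,d-j-1)-o(1).\tag{11}$$

*Step 4: identification of $Q$.* Apply (10) and (11) to i.i.d. steps uniform on the unit sphere, with $A=\exp(\Lambda^{1/10})$, $B=Ae^{2\Lambda}$ and $N=\lceil B\rceil$. If $(d-\Lambda)/\sqrt\Lambda\to x$, then $P(\mathcal E)\to\Phi(x)$ by Proposition 1. The shifts of both arguments in (11) are $o(\sqrt\Lambda)$. Hence (10) and (11) together give $Q(\Lambda,d)\to\Phi(x)$ along every such sequence. By monotonicity in $d$, we get $Q-\Psi\to0$ uniformly in $d$.

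Both assertions now follow from (10) and (11). For $d<\Lambda/2$, the bound (10) alone suffices. □

**Theorem 3.** *Let A.2 and A.4 be fulfilled with $1<\nu<2$, and put $\lambda=1/\nu-1/\nu'$. Then*

$$\sup_{s\ge2}\left|p(N,s)-\Phi\Big(\frac{s-\lambda\log N}{\sqrt{\lambda\log N}}\Big)\right|\xrightarrow[N\to\infty]{}0.\tag{12}$$

*For i.i.d. stable returns with index $\nu$ and $\beta=1$, this holds with $\lambda=1/\nu$.*

*Proof.* It suffices to consider sequences $s=s(N)$ lying in one of the ranges below.

Let $s\ge(\log N)^{5/2}$. By (3) and (4), w.h.p. $\ell_1\ge x_0$ and $\sqrt{V_N}\le Ns$. So $L=O(\log(Ns))$, and Lemma 2 gives $p(N,s)\to1$, in agreement with (12).

Let $s<(\log N)^{5/2}$. Put

$$a=N^{1/\nu'},\quad b=N^{1/\nu},\quad D=\exp((\log N)^{1/10}),\quad A=a^2D^3,\quad B=b^2/D.$$

Then $\Lambda=\lambda\log N-2\log D$, so $\Psi(\Lambda,s-1)$ differs from the normal term in (12) by $o(1)$. We show that w.h.p. the lengths $\ell_k$ satisfy the hypotheses of Proposition 6. The following two facts hold w.h.p.

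- (i) In every row, the negative entries add up to at least $-aD/2$.
- (ii) For every $t\in[D,t_*]$, where $t_*=b/\sqrt D$, the rows with sum less than $t$ contribute at least $cNt^{2-\nu}$ to $V_N$.

Fact (i) follows from $NsP\{\xi_1<-aD/(2s)\}\to0$.

For (ii), take a large constant $K$. By A.4 and Markov's inequality, a row satisfies $t/(2K)<\xi_1\le t/2$ and $\sum_{i\ge2}|\xi_i|\le t/(4K)$ with probability at least $ct^{-\nu}$. Such a row has sum less than $t$, and step length at least $ct$ by (2). The expected number of these rows is at least $cNt^{-\nu}\ge c\sqrt D$. Chebyshev's inequality proves (ii) simultaneously for the $O(\log N)$ values $t=2^iD$. Monotonicity extends it to all $t$.

In particular, the rows with sum less than $t_*$ contribute at least $cb^2/\sqrt D>B$. Thus $V_N\ge B$.

To verify (7), let $V_{k-1}\le B$. If $\ell_k\le2aD$, then $\ell_k^2\le4A/D$. Otherwise, by (i) and (2), row $k$ has sum at least $\ell_k-aD\ge t$, where $t:=\ell_k/2\ge D$. All rows with sum less than $t$ precede it. Hence $t<t_*$, and (ii) gives

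$$\ell_k^2/V_{k-1}\le Ct^\nu/N\le C/\sqrt D.$$

So (7) holds with the negligible quantity $\kappa=C/\sqrt D$. The first assertion of Proposition 6 now proves (12) for $s\le\Lambda/2$.

For $s>\Lambda/2$ we verify (8). By (4), $\sqrt{V_N}\le bD$ w.h.p. It remains to show that $\ell_1\ge a/D$ w.h.p. If $\nu'=\infty$, this follows from (3), because $N\chi(1/D)^{s-1}\to0$.

If $\nu'<\infty$, each row has sum at most $-a/\sqrt D$ with probability at least $cD^{\nu'/2}/N$. So w.h.p. the first ranked row has an entry at most $-a/(s\sqrt D)\le-3a/D$. Also, w.h.p. every row has an entry at least $-a/D$, since $N(CD^{\nu'}/N)^2\to0$. By (2), $\ell_1\ge a/D$.

The second assertion of Proposition 6, applied conditionally through Lemma 1, completes the proof. □

## 5. Conclusion

For i.i.d. returns and the equally weighted benchmark, we have examined whether the empirical estimates of [10] can be improved to exact recovery of the constraint set. For fixed $s$ and a finite moment of order $r>2$ they can, and $1/2-1/r$ is the best possible exponent of the failure probability.

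For stable returns with $1<\nu<2$, skewness decides. If $\beta<1$ and there are many assets, recovery is very unlikely at every sample size. If $\beta=1$, it takes $\exp(\nu s+O(\sqrt s))$ observations, compared with $\exp(2s+O(\sqrt s))$ for normal returns. In this model, then, the obstacle is heavy losses, while heavy gains make recovery easier.

The exponents in (6) differ by a factor of order $\log^3s$, and we have not closed this gap. Our proofs also rely on exchangeability of the assets, so they do not cover assets with different stable parameters.

## References

1. Amelunxen D., Lotz M., McCoy M. B. and Tropp J. A., *Living on the edge: phase transitions in convex programs with random data*, Inf. Inference **3** (2014), 224–294.
2. Ball K., *The reverse isoperimetric problem for Gaussian measure*, Discrete Comput. Geom. **10** (1993), 411–420.
3. Bolotin A. and Zaporozhets D., *Absorption probabilities of random walks without symmetry or general position*, arXiv:2610.33216 (2026).
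4. Denisov D. and Wachtel V., *Random walks in cones*, Ann. Probab. **43** (2015), 992–1044.
5. Dentcheva D. and Römisch W., *Stability and sensitivity of stochastic dominance constrained optimization models*, SIAM J. Optim. **23** (2013), 1672–1688.
6. Eldan R., *Extremal points of high-dimensional random walks and mixing times of a Brownian motion on the sphere*, Ann. Inst. H. Poincaré Probab. Statist. **50** (2014), 95–110.
7. Hu J., Homem-de-Mello T. and Mehrotra S., *Sample average approximation of stochastic dominance constrained programs*, Math. Program. **133** (2012), 171–201.
8. Kabluchko Z., *Asymptotic non-absorption probabilities for convex hulls of symmetric random walks*, arXiv:2612.39201 (2026).
9. Kabluchko Z., Vysotsky V. and Zaporozhets D., *Convex hulls of random walks, hyperplane arrangements, and Weyl chambers*, Geom. Funct. Anal. **27** (2017), 880–918.
10. Kaňková V. and Omelchenko V., *Empirical estimates in stochastic programs with probability and second order stochastic dominance constraints*, Acta Math. Univ. Comenianae **84** (2015), 267–281.
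11. Kaňková V. and Omelčenko V., *Stochastic optimization problems with second order stochastic dominance constraints via Wasserstein metric*, Kybernetika **54** (2018), 1231–1246.
12. Kuosmanen T., *Efficient diversification according to stochastic dominance criteria*, Management Sci. **50** (2004), 1390–1406.
13. Pollard D., *A User's Guide to Measure Theoretic Probability*, Cambridge University Press, Cambridge 2002.
14. Post T., *Empirical tests for stochastic dominance efficiency*, J. Finance **58** (2003), 1905–1931.
15. Samorodnitsky G. and Taqqu M. S., *Stable Non-Gaussian Random Processes*, Chapman and Hall, New York 1994.
16. Tikhomirov K. and Youssef P., *When does a discrete-time random walk in $\mathbb R^n$ absorb the origin into its convex hull?*, Ann. Probab. **45** (2017), 965–1002.
17. Vysotsky V. and Zaporozhets D., *Convex hulls of multidimensional random walks*, Trans. Amer. Math. Soc. **370** (2018), 7985–8012.
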